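# Near-Optimal Target Assignment and Path Finding for Teams of Agents on Grids with Wide Passages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study makespan minimization for the TAPF (combined target-assignment and path-finding) problem on 4-neighbor grids with blocked cells. Let $T^*$ be the lower bound given by fractional multi-commodity flows on the time-expanded network. Let $\Lambda=\min\{K,\log 2k\}$, where $K$ is the number of teams and $k$ is the largest team size. We present a randomized polynomial-time algorithm that finds a solution with makespan at most $(1+\varepsilon)T^*+\varepsilon^{-O(1)}\sqrt\Lambda$. It applies to every connected map with $|V|$ free cells that is assembled, without diagonal pinch points, from aligned rectangles of side at least $\varepsilon^{-O(1)}\sqrt{\log|V|}$. It also applies to every obstacle-free square grid of side at least three. The agents can be placed arbitrarily and can fill the map.

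The term $\sqrt\Lambda$ is optimal in this comparison with $T^*$. Moreover, for every constant $C$, it is NP-hard to find a solution with makespan at most $1.001\,\mathrm{OPT}+C$, even on obstacle-free square grids. On these grids, TAPF is thus harder to approximate than both anonymous and non-anonymous multi-agent path finding.

## 1. Introduction

Robots that share a floor are often interchangeable only within groups, for example because they carry the same product. Ma and Koenig [11] modeled this situation as the **TAPF problem**. Every team has as many targets as agents, and all agents must reach distinct targets of their teams as early as possible without colliding.

They expressed TAPF as an integer flow problem with one commodity per team. With one team, the integrality constraints can be dropped. With more teams, they used exponential-time search and left open how to generalize the polynomial-time method.

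We therefore ask how much is lost by dropping integrality, and how the loss depends on the teams. Some assumption on the map is needed. For example, two agents that must trade places on a single edge can do so fractionally, half at a time, although the instance has no solution.

### 1.1 Related Work

TAPF has two well-studied special cases, both of which are MAPF (multi-agent path-finding) problems:

- The **anonymous MAPF problem** has one team. It is solved optimally with maximum flows [17].
- The **non-anonymous MAPF problem** has teams of size one. It is NP-hard on rectangular grids even for constant makespans [6], so an approximation scheme needs an additive term. Demaine et al. [5] and Yu [16] gave constant-factor approximations on obstacle-free grids. Guo and Yu [9] obtained asymptotic ratios below two for randomly placed agents of bounded density. Fekete et al. [7] bounded the makespan on fully occupied simple polyominoes in terms of their shapes.

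TAPF is NP-hard to approximate within factors below $4/3$ on general graphs [12] and NP-hard with two teams on trees [8]. The closest positive result is the constant-factor algorithm of [5], which also handles teams but does not allow obstacles. We know of no published worst-case guarantee for TAPF among obstacles whose ratio tends to one.

Fractional relaxations are known to be asymptotically exact for packet routing with unbounded buffers on a fixed network [2]. A continuous analogue of our question is Shnirelman's approximation [15] of Brenier's generalized incompressible flows [4].

### 1.2 Contribution

We present the **RFC (Rounded-Flow Conveyor) algorithm**. On sufficiently wide maps, it turns a fractional flow with $T$ time steps into a solution with makespan $(1+\varepsilon)T$, provided that $T$ is large compared to $\sqrt\Lambda$ (Theorem 1 and Corollary 2). For fixed $\varepsilon$, a width of order $\sqrt{\log|V|}$ suffices, regardless of the number of obstacles, the density of the agents and the distances that they travel.

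We then show that a constant integrality gap can persist up to makespans of order $\sqrt\Lambda$, and that TAPF with unrestricted teams has no asymptotic approximation scheme unless P = NP (Theorem 3). The constants of RFC are far too large for practical use.

RFC builds on several known ideas. Exchanging agents between blocks with flows comes from [5], randomized rounding from [14] and random delays from [10]. The diagonal pattern in which two streams cross resembles the free-flowing states of the traffic model in [3].

## 2. TAPF

In this section, we define wide maps and the flow relaxation and collect standard tools.

### 2.1 Definition and Properties

The graph $G=(V,E)$ is a connected induced subgraph of the 4-neighbor grid $\mathbb Z^2$. Cells outside $V$ are *blocked*. The start cells are distinct, and so are the targets. In each time step, each agent waits or moves to an adjacent cell. No two agents may occupy the same cell or traverse the same edge in opposite directions. As in [11], an agent may enter a cell that another agent is leaving. OPT is the smallest makespan of a solution. We set $\Lambda=\min\{K,\log 2k\}$ for $K$ teams of size at most $k$. Logarithms have base two.

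Partition each coordinate axis into intervals of at least $s$ integers, and call the products of these intervals *tiles*. The map is **$s$-wide** if, for some such partitions,

1. $V$ is a union of tiles, called free tiles, and
2. any two diagonally adjacent free tiles both share a side with a third free tile (there are no pinch points).

On such a map, any two cells of $V$ at $\ell_\infty$ distance at most $s$ are joined by a path whose length is their $\ell_1$ distance.

### 2.2 Relaxation to a Fractional Flow Problem

The $T$-step time-expanded network of [11] has one commodity per team and unit capacity for every cell and edge in every time step. We call $T$ **fractionally feasible** if this network has a feasible fractional flow. The smallest such value $T^*$ can be found by linear programming. For solvable instances, $T^*\le\mathrm{OPT}=O(|V|^3)$ [11, 18].

Path decomposition gives every agent a random path $P$ from its start cell, with polynomially many possible values. In expectation, exactly one path of a team ends at each of its targets, and at most one path of any team occupies a given cell at a given time, summed over all teams. We extend the paths beyond time $T$ by waiting.

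From here through Theorem 1, $T$ is fractionally feasible, the map is $s$-wide, $m$ is an integer larger than a suitable absolute constant, and
$$\min\{s,T\}\ \ge\ m^{60}\sqrt{\Lambda+\log T}.\tag{1}$$
Constants hidden by $O(\cdot)$ do not depend on $m$. We set
$$r=\left\lceil m^{24}\sqrt{\Lambda+\log T}\right\rceil,\qquad \tau=mr,\qquad q=m^{12},\qquad R=qr.$$
Thus $r\ge q^2$, $s\ge m^2R$ and $T\ge m^{35}r$.

### 2.3 Blocks, Moves and Rounding

Subdivide the intervals into intervals with lengths in $[r,2r)$. Their products inside $V$ are **blocks**. Blocks that share a side are adjacent in the *block graph*, and a **route** is a walk in this graph. A **layout** assigns the agents to blocks, with at most $|Q|$ agents in each block $Q$.

We regard a function on cells as a function on blocks by summing over each block. For a flow $\psi$ on the block graph, $\operatorname{div}\psi(Q)$ is the net inflow into $Q$. For a function $x$ on blocks with sum zero, define
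$$\|x\|=\min\{\max|\psi| : \operatorname{div}\psi=x\}.$$
Note that $|x(Q)|\le4\|x\|$.

A **move** is a set of vertex-disjoint directed paths and cycles in $G$ that uses no edge in both directions. It shifts the content of every cell along its outgoing arc, if any. Given a sequence of moves, place a token on every cell. A token is *lost* if it is on the last cell of a path when a move is executed, and its initial cell is then **unsafe**. Agents that start on safe cells can follow their tokens without collisions.

We use four known facts.

**Fact 1** [5, Lemma 2]. On an $n_1\times n_2$ rectangle with $n_1,n_2\ge3$, any placement of labeled agents can be turned into any other in $O(n_1+n_2)$ steps, which can be computed in polynomial time.

Thus, placements with the same layout are $O(r)$ steps apart. Any set of disjoint exchanges of cell contents between adjacent blocks also takes $O(r)$ steps, since the block graph is a union of four matchings.

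**Fact 2** (flow integrality). A flow with integer supplies is a convex combination, computable in polynomial time, of integer flows that round every arc up or down.

Thus, an integer function $x$ with sum zero is the divergence of an integer flow bounded by $\|x\|+1$. Also, every $x\ge0$ with an integer sum has a **rounding**, that is, an integer function $n$ with $|n-x|<1$ everywhere and $\|n-x\|\le1$. To obtain it, send $x$ from a source through the blocks to the root of a spanning tree, and round this flow.

**Fact 3** (König). A directed multigraph with in- and out-degrees at most $N$ splits into $N$ subgraphs with in- and out-degrees at most one. The net inflow of a vertex in each subgraph is zero or has the sign of its total net inflow.

To see this, add arcs from vertices with positive net inflow to vertices with negative net inflow, add loops until the multigraph is $N$-regular, and decompose it into permutations.

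**Fact 4** (Chernoff bound and algorithmic local lemma [13]). Consider independent random choices and a family of counts with means $O(r^2)$. Each count is a sum of 0/1 variables that are determined by distinct choices. Assume that each count shares choices with at most $N$ others, where $1\le\log N\le r^2$. Then an outcome in which all counts are within $O(r\sqrt{\log N})$ of their means can be found in expected polynomial time.

## 3. Rearranging Agents

In this section, we show how to follow given routes at a constant-factor loss in time. RFC uses these procedures only for small corrections.

Given two layouts, draw an arc for each agent from its first block to its second. Fact 3 splits the agents into $4r^2$ classes. Relocating any union of classes gives a layout, since the population of each block stays between its initial and final values. For any constant $\gamma>0$, we can therefore relocate the agents in at most $5/\gamma$ successive **batches**. At most $\gamma r^2$ agents of a batch start in any block, and at most $\gamma r^2$ end there.

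**Property 1.** *If every agent has a route with $O(1)$ edges from its block in one layout to its block in another, then the first layout can be turned into the second in $O(r)$ steps.*

*Reason.* Choose $\gamma$ so small that the routes of a batch visit each block at most $r^2/1000$ times, and consider one batch. For every traversal of an edge $(Q,Q')$ by a route, reserve the content of a separate cell of $Q'$ that holds no agent of the batch. Advance the agents of the batch by exchanging them with these contents, in $O(1)$ rounds.

Every reserved agent now has to return across one side of a block. Exchange pairs that have to cross the same side in opposite directions. There remain $y(Q,Q')\le r^2/1000$ agents that must cross from $Q$ to $Q'$, with one direction per side. The net inflow into each block is at most its number of empty cells.

Spread $y(Q,Q')$ evenly, in integers, over the edges in the middle third of the side. Inside each block, connect each such edge to the uniform distribution on the central ninth of the block by paths with at most one turn. This loads every cell with at most $r/20$ units. Cancel opposite flows, cancel supplies against demands in the center, and round the flow inside each block. Fact 3 splits the result into at most $r/10$ moves, whose paths begin and end in the centers.

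In $r/10$ steps, no token or vacancy can travel between the middle thirds of two sides, or between a side and a center. Hence, exactly $y(Q,Q')$ tokens start in $Q$ and end in $Q'$. Also, $Q$ has at most as many unsafe cells as empty cells. Use Fact 1 to put the crossing agents on the cells of the crossing tokens and to vacate the unsafe cells. Then execute the moves. ∎

We often have to push aside a few idle agents, which we call **fillers**. The next property spreads this burden evenly.

**Property 2.** *Assume that each block initially holds at most $4r^2$ fillers and holds at least $p$ fillers before each of $N\ge2$ rounds, where $1\le p\le r^2$. In round $t$, each block must select a given number of its fillers, at most $\theta_tp$ with $\theta_t\le1/2$. Each selected filler is carried at most $d\ge1$ edges away. If every block selects fillers that have been selected least often, then no filler is selected more than $O(\sum_t\theta_t+\log(dNr^2/p))$ times.*

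*Reason.* Give weight $2^c$ to a filler that has been selected $c$ times. Round $t$ increases the total weight of the fillers that begin it in any given block by a factor of at most $1+\theta_t$. Apply this bound to a ball around $Q$ whose radius shrinks by $d$ per round. It follows that the weight in $Q$ never exceeds $O(d^2N^2r^2)\exp(\sum_t\theta_t)$. If $Q$ selects a filler of weight $2^c$, then at least $p/2$ unselected fillers in $Q$ have at least this weight. The bound on $c$ follows. ∎

**Property 3.** *Let $1\le L\le T$ be an integer. Assume that two layouts are connected by routes that have at most $L$ edges each and together visit each block at most $Lr^2$ times. Then the first layout can be turned into the second in $O(Lr)$ steps.*

*Reason.* Let $\beta$ be a large integer constant. Property 1 covers bounded $L$, so assume that $L$ is large compared to $\beta$. Use at most 500 batches with $\gamma=1/100$. We relocate each batch in $O(\beta Lr)$ steps, followed by a recursive call with parameter at most $L/1000$. The resulting recurrence has the solution $O(Lr)$.

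The agents outside the batch are the fillers. Add dummy fillers until every block has at least $r^2/2$ fillers. The layouts before and after the batch remain valid.

Each agent of the batch waits for a uniformly random number of rounds in $\{0,\dots,\beta L-1\}$ and then follows its route at one edge per round. There are $N=(\beta+1)L$ rounds. Let $a_t(Q)$ be the number of these agents in $Q$ after round $t$. Let $\psi_t$ be their net flow in round $t$, and let $\psi=\sum_t\psi_t$, which is not random. Then
$$\mathbb E\,a_t\le r^2/50+r^2/\beta,\qquad |\mathbb E\,\psi_t|\le r^2/\beta,\qquad \mathbb E\,\psi_t=\psi/(\beta L)\ \text{ for } L\le t\le\beta L.$$
Apply Fact 4 to the numbers of agents per block and per directed edge in each round. Each count shares delays with $(\beta L)^{O(1)}$ others. We obtain delays for which all deviations are at most $r^2/\beta^2$.

Let $n_0$ count the fillers initially, and define
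$$x_t=n_0+(1-t/N)\,a_0+(t/N)\,a_N-a_t.$$
Let $n_t$ be a rounding of $x_t$. Then $n_t\ge r^2/3$ and $n_t(Q)+a_t(Q)\le|Q|$. Since $x_t-x_{t-1}=\operatorname{div}(\psi/N-\psi_t)$, an integer flow turns $n_{t-1}$ into $n_t$. This flow is bounded by $O(r^2/\beta^2)$ for $L\le t\le\beta L$ and by $O(r^2/\beta)$ in the at most $2L$ other rounds.

Move fillers along these flows, selected as in Property 2. Each round takes $O(r)$ steps by Property 1. The route of each filler has $O(L/\beta+\log\beta L)$ edges, and these routes visit each block $O(1+L/\beta)r^2$ times. Discard the dummies and return the other fillers recursively along their reversed routes. The new parameter is at most $L/1000$. ∎

## 4. Rounded-Flow Conveyor

In this section, we present RFC. The high level smooths the fractional flow and rounds it to one itinerary per agent. An itinerary asks the agent to travel in a single direction for $\tau$ steps at a time. The low level constructs moves that carry the required numbers of agents in all four directions simultaneously, at almost unit speed. At any time, about a $1/m$ fraction of the agents rest and absorb the errors of both levels.

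### 4.1 High Level of RFC

RFC modifies the random path $P$ of every agent in four ways.

**Shifting away from walls.** Regard cells as unit squares. At every corner of a free tile, add up the vectors $(\pm1,\pm1)$ that point into the free tiles at this corner. Let $\nu$ be the componentwise sign of the sum, and interpolate $\nu$ bilinearly on each free tile. Then $\nu$ changes by $O(1/s)$ along each edge of $G$. Let $\varphi(v)$ be a lattice point nearest to $v+8R\,\nu(v)$.

The point $\varphi(v)$ has $\ell_\infty$ distance at least $7R$ from every blocked cell $v'$. This is clear if $v'$ is more than $16R$ away from $v$. Otherwise, there are two cases.

- The tile of $v$ has a side that borders a blocked tile and whose line separates $v$ from $v'$. Since there are no pinch points, the inward component of $\nu$ is one along this side.
- The cell $v'$ lies in the only blocked tile at a corner of the tile of $v$. At this corner, $\nu$ points away from that tile in both coordinates.

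In both cases, a component of $\nu(v)$ of size $1-O(R/s)$ points away from $v'$.

**Resting.** There are $m$ **epochs**, each with $J=\lceil T/((m-1)(\tau-r))\rceil\ge m^{33}$ **phases**. The agent rests at its current cell of $P$ during one uniformly random epoch. In the other epochs, it is *active* and advances $\tau-r$ time steps along $P$ per phase.

Fix an epoch in which the agent is active. For $0\le j\le J$, let $p_j$ be the image under $\varphi$ of its cell after $j$ phases. Then
$$|p_{j+1}-p_j|_1\le(\tau-r)(1+O(R/s))+O(1)\le\tau.$$

**Straightening.** Choose $\alpha$ uniformly from $\{0,\dots,2\tau-1\}$. Write $p_j$ in the coordinates $(x+y,\,x-y)$, and replace each of these coordinates $\xi_j$ by
$$2\tau\left\lfloor\frac{\xi_j+j\tau+\alpha}{2\tau}\right\rfloor-j\tau.$$
This defines a lattice point $\hat p_j$ with $|\hat p_j-p_j|_1<2\tau$ and $\mathbb E_\alpha\,\hat p_j=p_j$. The increments of $\xi_j+j\tau$ lie in $[0,2\tau]$, so both new coordinates change by $\pm\tau$ in every phase. Hence $\hat p_{j+1}-\hat p_j=\tau u_j$, where $u_j$ is one of the unit vectors $\mathsf E,\mathsf W,\mathsf N,\mathsf S$.

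**Blurring.** Choose an independent offset $z\in\mathbb Z^2$ with distribution
$$\kappa(z)=(R-|z_1|)^+(R-|z_2|)^+/R^4.$$
The planned position of the agent is $y_j=\hat p_j+z$. Note that $\kappa$ changes by at most $R^{-3}$ between adjacent points.

For a fixed epoch, let $\rho_j(v)$ and $\mu_j(v)$ be the expected numbers of active agents with $p_j+z=v$ and with $y_j=v$, respectively. Let $\mu_{j,u}(v)$ be the part of $\mu_j(v)$ with $u_j=u$. Define
$$g(v)=(1-1/m)\sum_{v'\in V}\kappa(v-\varphi(v')).$$

**Property 4.** *The following hold in every epoch.*

a) *$\rho_j\le g\le1-1/(2m)$ at every cell, and $\|1-1/m-g\|=O(R^2)$.*

b) *$\mu_{j,u}$ vanishes within $\ell_\infty$ distance $4R$ of blocked cells and changes by $O(1/R)$ between adjacent cells. Also, $|\mu_j-\rho_j|=O(m/q)$ at every cell.*

c) *$\|\mu_j-\rho_j\|=O(m^2r^2/q)$.*

d) *For $j<J$, there is a flow $F_j$ on $G$ with $\tau\operatorname{div}F_j=\rho_{j+1}-\rho_j$ and*
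$$F_j(v,v+u)=\mu_{j,u}(v)-\mu_{j,-u}(v)+O(m/q).$$

*Reason.* Each of the $m-1$ other choices of the resting epoch contributes at most $1/m$ to the expected number of active agents whose path $P$ is at a given cell. Thus $\rho_j\le g$. The $O(R^2)$ cells $v'$ that contribute to $g(v)$ satisfy $\varphi(v')-v'=\varphi(v)-v+O(R^2/s+1)$. The sum in $g(v)$ is therefore at most $1+O(R/s+1/R)=1+O(1/m^2)$. Sending $1-1/m$ units from every $v'$ to $\varphi(v')+z$ along shortest paths proves the norm bound in a).

The expected number of active agents with $p_j$ within distance $O(R)$ of a given cell is $O(R^2)$. Together with the bounds on $\kappa$, on $\hat p_j-p_j$ and on the distance to blocked cells, this proves b).

Consider a shortest lattice path from $p$ to $p'$ with length $O(\tau)$, shifted by $z$. Its expected net number of traversals of $(v,v+u)$ is
$$\kappa(v-p)\,(p'-p)\cdot u+O(\tau^2/R^3),\tag{2}$$
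and it is zero unless $|v-p|_1=O(R)$.

For the paths from $p_j$ to $\hat p_j$, the first term of (2) has mean zero. They thus give a flow of size $O(\tau^2/R)$ per edge with divergence $\mu_j-\rho_j$. Summing over the side of a block proves c).

Let $\tau F_j$ be the expected flow of the shifted paths from $p_j$ to $p_{j+1}$. By (2), $F_j(v,v+u)$ is within $O(\tau/R)$ of the expected sum of $\kappa(v-p_j)(p_{j+1}-p_j)\cdot u/\tau$ over the active agents. So is $\mu_{j,u}(v)-\mu_{j,-u}(v)$, because $\mathbb E_\alpha\,u_j=(p_{j+1}-p_j)/\tau$. This proves d). ∎

The **checkpoints** are the start, the $J+1$ phase boundaries of every epoch, and the end. An **itinerary** records a block at every checkpoint and, within epochs, whether the agent is active. The block is that of the start cell, of $y_j$, of the resting cell or of the target, as appropriate.

Itineraries are paths in a layered network whose nodes are these records. The random itineraries of each team form a flow in this network with integer supplies and demands. We delete the arcs that no team uses. Within an epoch, every node has $O(1)$ outgoing arcs, and every arc between active nodes determines a direction $u$. The arcs outside the epochs join blocks at distance $O(R)$.

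**Property 5.** *RFC can choose a path in this network for every agent, beginning in its start block, such that:*

a) *every block receives as many agents of each team as it has targets of that team;*

b) *the number of agents on every node and arc is within $O(r^2/m^6)$ of the total fractional flow;*

c) *if $\eta(Q)$ is the number of agents in $Q$ at a checkpoint minus its fractional value, then $\eta$ changes by $O(r^2/m^4)$ in norm across a phase, and $\|\eta\|=O(Jr^2/m^3)$ at every checkpoint.*

*Reason.* Replace every node by an arc. Independently for each team, sample an integer flow as in Fact 2 and decompose it into paths. This gives a).

Each team contributes an error below one to each arc. If $\Lambda=K$, then b) follows from $K\le r^2/m^{48}$. Otherwise, we apply Fact 4 to the numbers of teams that round up. Every arc carries flow $O(r^2)$ and is used by $O(T^2)$ teams, and every team uses at most $kT^{O(1)}$ arcs. The errors are thus $O(r\sqrt{\log2k+\log T})$, which again gives b).

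For c), send the error on each arc along a shortest route between its two blocks. In a phase, $O(m^2)$ of these routes cross any side. In each of the $m+1$ other layers, the fractional and integer flows both send $O(R^2)$ units across any side. Since $\eta=0$ at the start, $\|\eta\|=O(mJr^2/m^4+mR^2)=O(Jr^2/m^3)$. ∎

This is the only step of RFC that depends on the teams.

### 4.2 Low Level of RFC

Given $\tau$ moves, a cell is a **$u$-seat** if its token is not lost and has a displacement within $\ell_1$ distance $r$ of $\tau u$. A cell is **still** if no move touches it.

**Property 6.** *Assume that numbers $f_u^Q\ge0$ and a flow $F$ on the block graph satisfy the following conditions.*

1. *$\sum_uf_u^Q\le1-1/(4m)$, and all $f^Q_u$ vanish if $Q$ borders a blocked cell.*
2. *$|f_u^Q-f_u^{Q'}|=O(1/q)$ for adjacent blocks.*
3. *If $Q'$ is adjacent to $Q$ in direction $u$ along a side of length $\ell$, then $F(Q,Q')=\ell(f_u^Q-f_{-u}^Q)+O(mr/q)$.*

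*Then one can construct $\tau$ moves and a flow $\psi$ on the block graph with $|\psi|=O(r^2/m^6)$ such that every block $Q$ has*

a) *at least $f_u^Q|Q|-O(r^2/m^6)$ $u$-seats for each direction $u$,*

b) *at least $(1-\sum_uf_u^Q)|Q|-O(r^2/m^6)$ still cells, and*

c) *at most $\tau(\operatorname{div}F(Q))^++\operatorname{div}\psi(Q)$ unsafe cells.*

*Reason.* For each time step $t$, we construct a fractional flow on $G$ that loads every cell with at most one unit, counting supplies and demands. We then round it to a move.

**Streets and avenues.** Let $w=\lceil r/m^9\rceil\ge q$. In every interval that defines the blocks, skip the first $w$ integers. Then form as many consecutive groups of $q$ integers as possible while leaving at least $w$ at the end. Products of groups are *patches*. The rest of a block is its *margin*.

For a block of height $\ell$, let $h$ be a multiple of $1/q$ nearest to $(1+f_{\mathsf E}+f_{\mathsf W}-f_{\mathsf N}-f_{\mathsf S})/2$. Then
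$$h\ge f_{\mathsf E}+f_{\mathsf W}+\frac1{9m},\qquad 1-h\ge f_{\mathsf N}+f_{\mathsf S}+\frac1{9m}.\tag{3}$$
The *east street* consists of $\lfloor\ell f_{\mathsf E}/(hq)\rfloor$ consecutive rows of patches, beginning with the second row from the bottom. The *west street* consists of $\lfloor\ell f_{\mathsf W}/(hq)\rfloor$ such rows, ending with the second row from the top. By (3), unused rows of patches separate them. Streets extend through the margin across the whole block. Their *base flow* is $h$ along every row of cells, in the direction of the street.

The north and south *avenues* are defined in the same way with columns and $1-h$. Everything that we say about streets applies symmetrically to avenues.

**Crossings.** A patch that lies in a street with direction $u$ and an avenue with direction $u'$ is a *crossing*. In time step $t$, its cell $v$ sends one unit in direction $u$ if
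$$\big(v\cdot(u+u')-t\big)\bmod q\ <\ hq,$$
and in direction $u'$ otherwise. The same rule defines the flow on the edges that enter a crossing. Since $v-u$ and $v-u'$ have the same residue, every cell receives exactly one unit. A token keeps its residue, and thus its direction, while it travels through crossings. Exactly $hq$ rows of the patch receive flow from the street, and exactly $hq$ rows deliver flow to it.

**Belts and adapters.** Any other patch of a street is an *adapter* if it is next to a crossing or the margin along the street, and a *belt* otherwise. In a belt, the lowest $hq$ rows carry one unit each, including on the edges that enter and leave the patch. Its other cells carry nothing, as do all patches outside streets and avenues. Edges along a street between two adapters, or between an adapter and the margin, carry the base flow.

An adapter must connect its prescribed inflow to its prescribed outflow. Any $hq$ cells of its left column can be joined to any $hq$ cells of its right column by disjoint paths inside the patch. This follows from Menger's theorem: deleting fewer than $hq$ cells leaves intact a row with a left terminal, a row with a right terminal, and a column. The base flow is an average of such sets of terminals, so averaging gives the required flow in all cases.

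**Margins.** Consider two horizontally adjacent blocks. By Condition 2 and (3), their values of $h$ differ by $O(1/q)$, and their streets differ in $O(mr/q)$ rows. On the edges between them, use the base flow of the left block. Add the same correction to all rows that meet patches so that the total equals $F$. By Condition 3, the correction is $O(m/q)$ per row. The flows on these edges thus differ from the base flow of either block by $O(mr/q)$ in total absolute value.

Within each block, interpolate linearly from the boundary flow to the base flow over the first $w$ cells of each such row. Treat vertically adjacent blocks in the same way. This leaves imbalances on the $w$ outermost concentric cycles of the block. On each cycle, they sum to $\operatorname{div}F(Q)/w$ and have total absolute value $O(mr/(qw))=O(1/m^2)$. Send them along the cycle to one cell, which becomes a source or a sink.

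No margin cell lies in both a row and a column that meet patches. By (3), its load is therefore at most $1-1/(9m)+O(1/m^2)\le1$.

**Rounding.** Cancel opposite flows. Connect all sources to a common source. Connect the sinks of each block to the corresponding node in a copy of a spanning tree of the block graph. Send their flow to the root and from there back to the common source. Replace every cell by an arc, and use Fact 2 to round this circulation without increasing the flow on the return arc.

The result is a move that agrees with all integer parts of the flow. At most $w$ of its paths end in any block $Q$. Their number is also at most $(\operatorname{div}F(Q))^+$ plus the divergence at $Q$ of a flow bounded by one, namely the rounding errors on the tree.

Sum this bound over the $\tau$ moves, and trace each lost token back to its initial block along a shortest route. A token travels at most $\tau=mr$ cells, so $O(m^2\tau w)=O(r^2/m^6)$ of these routes cross any side. This proves c).

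**Counting.** Margins and adapters contain $O(wr)$ cells per block. In every time step, between $f_u^Q|Q|-O(wr)$ and $f_u^Q|Q|$ cells of crossings and belts move in direction $u$. All remaining cells are still, which proves b).

For a), consider a horizontal direction $u$. The *$u$-zone* at time $t$ consists of the cells of crossings and belts that move in direction $u$, together with all adapter and margin cells of the streets with direction $u$. By construction, a token can leave the zone only from a margin. It must be lost, leave its street sideways, or enter the next block in a row where the two streets differ. This happens to $O(w)$ tokens per block and time step.

Tokens from $Q$ stay within $O(m^2)$ blocks. Hence, $O(m^2\tau w)$ of them leave the zone. They spend $O(m^2\tau wr)$ steps in total in margins and adapters, so $O(m^2\tau w)$ of them spend more than $r/2$ steps there. Every other token that starts in the zone moves in direction $u$ in all but $r/2$ steps. Its initial cell is a $u$-seat, which proves a). ∎

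### 4.3 Analysis of Properties

We now combine the two levels. The main difficulty is that the map can be full, so that no block has room to spare for errors.

**Property 7.** *For every epoch, RFC can construct a collision-free motion with $J(\tau+O(r))$ steps. Every active agent begins and ends in the blocks given by its itinerary. Every resting agent begins and ends on a route from the block given by its itinerary. These routes have $O(J)$ edges each and together visit each block $O(Jr^2)$ times.*

*Reason.* Let $\chi(v)$ increase linearly from zero to one as the $\ell_\infty$ distance from $v$ to the blocked cells increases from $2R$ to $3R$, and let it be constant outside this range. For phase $j$, let $f_u^Q$ be the average of $\mu_{j,u}+\chi/m^5$ over $Q$, and sum $F_j$ over the sides of the blocks. By Property 4, we can apply Property 6. We obtain $\tau$ moves and a flow $\psi_j$.

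Let $A_j(Q)$ be the number of active agents in $Q$ after $j$ phases. We have $\chi=1$ on every block with active agents. Properties 4, 5 and 6 now give three conclusions.

- Every active agent can take a seat with its direction in its block.
- Only $O(r^2/m^5)$ other cells of each block are not still.
- Block $Q$ has at most $g(Q)-\rho_j(Q)+\operatorname{div}\psi_j(Q)$ unsafe cells, since $\rho_j$ and $\rho_{j+1}$ are both at most $g$.

**Numbers of fillers.** Let $\sigma(Q)$ be the number of resting agents whose itinerary is in $Q$, and let $\bar\sigma(Q)\le|Q|/m$ be its fractional value. Set $d(Q)=|Q|/m-\bar\sigma(Q)-\delta(Q)$, where $\delta\ge0$ has total below one and is chosen so that $d$ is nonnegative with an integer sum. Add dummies according to a rounding of $d$. The resting agents and the dummies are the fillers, and $n_*$ counts them per block.

With $\psi_J=0$, define for $0\le j\le J$
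$$x_j(Q)=|Q|-A_j(Q)-\big(g(Q)-\rho_j(Q)+\operatorname{div}\psi_j(Q)\big)-\delta(Q).$$
Thus $x_j(Q)$ is at most the number of safe cells that the active agents leave free, where all cells count as safe for $j=J$. The error from Property 5 is $\eta_j=A_j+\sigma-\mu_j-\bar\sigma$, so
$$x_j-\sigma-d=(1-1/m-g)+(\rho_j-\mu_j)-\eta_j-\operatorname{div}\psi_j.$$
Hence $x_j$ has the same sum as $n_*$, and Properties 4, 5 and 6 give
$$\|x_{j+1}-x_j\|=O(r^2/m^4),\qquad\|x_0-n_*\|=O(Jr^2/m^3).\tag{4}$$
Since $1-g\ge1/(2m)$ and both $A_j-\rho_j$ and $\sigma-\bar\sigma$ are $O(r^2/m^6)$ per block, $x_j$ and $n_*$ are at least $r^2/(3m)$. Let $n_j$ be a rounding of $x_j$. Then $n_j(Q)$ fillers fit on the free safe cells of $Q$.

**Motion.** We first determine where the fillers begin the epoch. Interpolate linearly from $n_*$ to $n_0$ in $J$ rounds, round the intermediate functions, and move fillers along integer flows between consecutive ones. By (4), these flows are bounded by $O(r^2/m^3)$. These rounds only define routes and are not executed.

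In phase $j$, use Fact 1 to seat the active agents. Put the fillers on still cells as far as possible. Select the remaining $O(r^2/m^5)$ fillers per block to occupy other safe cells, and execute the $\tau$ moves. Each selected filler is displaced by $O(m)$ blocks, which we record as a shortest route. This changes the numbers of fillers by $O(r^2/m^3)$ in norm.

By (4), an integer flow bounded by $O(r^2/m^3)$ now turns these numbers into $n_{j+1}$. Select fillers to follow this flow. Every active agent is within distance $O(r)$ of its next block, so Property 1 establishes the next layout in $O(r)$ steps.

All selections in these $3J$ rounds follow Property 2 with $p=r^2/(4m)$, $\theta_t=O(1/m^2)$ and distance $O(m)$. The route of each filler thus has $O(m(J/m^2+\log J))=O(J)$ edges. Each round adds $O(r^2/m^3)$ visits to each block. ∎

**Theorem 1.** *Let $m$ be a sufficiently large integer. If the map is $s$-wide, $T$ is fractionally feasible and*
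$$\min\{s,T\}\ge m^{60}\sqrt{\Lambda+\log T},$$
*then RFC finds a solution with makespan at most $(1+O(1/m))T$ in expected time polynomial in $|V|$ and $T$.*

*Proof.* We connect the start cells, the $m$ motions from Property 7 and the targets by $m+1$ rearrangements, discarding the dummies of each epoch when it ends.

In each rearrangement, the route of an agent has three parts. If the agent has just rested, it first returns along its route from Property 7. It then follows a shortest route, with $O(R/r)$ edges, to the next block of its itinerary. If it is about to rest, it finally follows its next route from Property 7 to the block where it begins the epoch.

These routes have $O(J)$ edges and visit each block $O(Jr^2+R^2)=O(Jr^2)$ times. By Property 3, each rearrangement takes $O(Jr)$ steps. At the end, Property 5a and Fact 1 put all agents on targets of their teams. The makespan is
$$mJ(\tau+O(r))+O(mJr)=(1+O(1/m))\,mJ\tau=(1+O(1/m))\,T.$$
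All distributions have polynomial support. The computation consists of linear programming, flow and matching computations, and polynomially many applications of Facts 1 and 4. ∎

**Corollary 2.** *There is a constant $C_0$ such that the following holds for all $0<\varepsilon<1$. Assume that the map is $s$-wide with $s\ge\max\{3,(C_0/\varepsilon)^{61}\sqrt{\log|V|}\}$ or is an obstacle-free square grid of side at least three. Then a solution with makespan at most*
$$(1+\varepsilon)\,T^*+(C_0/\varepsilon)^{61}\sqrt\Lambda$$
*can be found in expected polynomial time.*

*Proof.* The instance is solvable by Fact 1, applied to pairs of adjacent tiles. Choose $m=\Theta(1/\varepsilon)$ large enough, and set $T_0=\lceil m^{61}\sqrt\Lambda\rceil$ and $T=\max\{T^*,T_0\}$. Then $T$ satisfies its part of (1).

On a wide map, $\Lambda+\log T=O(\log|V|)$, so $s$ satisfies its part as well. On a square grid of side $s\ge T_0$, Fact 1 gives $T=O(s)$, with the same conclusion. In both cases, we apply Theorem 1. On a smaller square grid, Fact 1 directly gives makespan $O(T_0)$. ∎

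## 5. Lower Bounds

In this section, we show that the dependence on the teams is necessary. A single team can be forced to make the same binary choice in many distant places, and many teams can thereby encode a coloring problem. We use the following result.

**Fact 5** [1]. Given a 15-uniform hypergraph that has a 2-coloring with at most eight vertices of each color in every hyperedge, it is NP-hard to find a 2-coloring without a monochromatic hyperedge.

We call a coloring of the first kind *balanced*.

### 5.1 Construction

Let $H$ be a 15-uniform hypergraph with vertices $1,2,\dots$. Let $T$ be a large multiple of 100 and $a=T/100$. We use two families of $a^2$ copies of $H$ each, with one team per vertex of every copy. We describe the first family. The second is built by the same rules and reflected in the diagonal $x=y$.

*Station* $(i,j)$ is the point $(Ti-T/2,\,Tj)$. It is even or odd according to $i+j$. *Links* join neighboring stations. At station $p$, copy $c\in\{0,\dots,a-1\}^2$ owns the *pad* $p+5c+\{0,\dots,4\}^2$.

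There is one *site* for every way of choosing a hyperedge and a color in $\{+,-\}$ for each of the $2a^2$ copies. Site $n\ge1$ owns the link from station $(20n,20n)$ to station $(20n+1,20n)$. This link and its mirror image cross at their midpoints. In station coordinates relative to $(20n,20n)$, the site has two *detours*:

- The $+$ detour runs up column $-2$ to row $0$, east to column $3$, and down column $3$.
- The $-$ detour runs up column $-4$ to row $2$, east to column $3$, down to row $0$, west to column $-2$, and down column $-2$.

The team of vertex $v$ has an oriented cycle of stations. The cycle runs east along row $-4v$ from column $0$ until it has passed all sites, and returns along row $-4v-2$. Whenever a site chooses a hyperedge that contains $v$ in this copy, the cycle leaves row $-4v$ and rejoins it along the detour of the chosen color. The cycle has no chords.

The team has one agent at every even station of its cycle and one target at every odd station, each in the pad of its copy. No pad needs more than 16 cells. The map is an obstacle-free square grid that contains the construction.

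### 5.2 Analysis of Properties

In a solution with makespan below $2T$, every agent goes to a neighboring station on its cycle. Thus, the agents of a team all go forward or all go backward. We color its vertex $+$ or $-$ accordingly. Conversely, a coloring of $H$, used in all copies, defines a target assignment.

**Property 8.** *In a solution with makespan at most $1.002\,T$, some copy of $H$ has no monochromatic hyperedge.*

*Reason.* Otherwise, consider the site that chooses a monochromatic hyperedge and its color in every copy. There, $15a^2$ agents travel east along the link of the site, and $15a^2$ agents travel north along its mirror image.

Let the makespan be at most $T+b$ with $b\ge0$. At time $T/2$, each of these agents is within $\ell_\infty$ distance $b+8$ of its start cell shifted by $T/2$ along its link. All shifted start cells lie in one $5a\times5a$ square. Hence $30a^2\le(5a+2b+16)^2$. This fails for $b=0.002\,T=a/5$ and large $T$. ∎

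**Property 9.** *The instance satisfies $T^*\le T+O(1)$. If $H$ has a balanced coloring, then so does the non-anonymous MAPF instance given by the corresponding target assignment.*

*Reason.* In the first case, send half of each agent in each direction. In the second case, follow the assignment. Call a link *heavy* if it lies on a detour. In each copy, only the cycles of one hyperedge use a given heavy link, and they use it in the same direction. In both cases, a heavy link thus carries at most eight agents per copy. Every other link carries at most one.

Permute the cells of every pad uniformly at random, which takes $O(1)$ steps by Fact 1. Translate every agent along its link for $T$ steps. Finally, gather the agents on their targets by running such a random permutation backward.

During the translation, a heavy link contributes at most $8/25$ to the load of any cell, and any other link at most $1/25$. A cell is reached only from the links at one station or from two crossing links. A station has at most three heavy links, so the load is at most $(3\cdot8+1)/25=1$. An edge is used by at most two links, so its load is at most $16/25$. ∎

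**Theorem 3.** *The following hold on obstacle-free square grids.*

a) *There are TAPF instances with arbitrarily large $\Lambda$ and $\mathrm{OPT}\ge1.001\,T^*+\Omega(\sqrt\Lambda)$.*

b) *For every constant $C$, it is NP-hard to find a TAPF solution with makespan at most $1.001\,\mathrm{OPT}+C$.*

*Proof.* For a), let $H$ consist of all 15-element subsets of a 29-element set. Every 2-coloring has a monochromatic hyperedge. Properties 8 and 9 give $\mathrm{OPT}>1.002\,T$ and $T^*\le T+O(1)$. There are $58a^2$ teams and $2^{\Theta(a^2)}$ sites, so $K$, $\log2k$ and $\Lambda$ are all $\Theta(T^2)$.

For b), let $H$ have a balanced coloring, and let $T$ be a sufficiently large constant. The construction then has polynomial size. The non-anonymous instance from Property 9 has $\Lambda=1$, so Corollary 2 gives it a solution with makespan at most $1.0001\,T$. This solution also solves the TAPF instance. Any solution with makespan at most $1.001\,\mathrm{OPT}+C$ therefore has makespan at most $1.002\,T$. By Property 8, it yields a coloring of $H$ without a monochromatic hyperedge. Finding such a coloring is NP-hard by Fact 5. ∎

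## 6. Conclusions

We showed that the fractional version of the flow formulation of Ma and Koenig determines the optimal makespan on sufficiently wide grid maps, up to a factor of $1+\varepsilon$ and an additive term $\varepsilon^{-O(1)}\sqrt{\min\{K,\log2k\}}$. The square-root dependence is tight for this relaxation. On obstacle-free square grids, TAPF has a randomized asymptotic approximation scheme if the number of teams or their sizes are bounded, while the same guarantee is NP-hard to achieve if neither is bounded.

It remains open whether the term $\log T$ can be removed from the width requirement and whether the exponents can be reduced enough for practical use.
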